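\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ecl}{\overline{\mathcal E}_{\mathrm{cl},K}}
\newcommand{\Edp}{\overline{\mathcal E}_{\mathrm{dp},K}}

\begin{document}

\title{Convergence of SPADE-DFL: A Short Proof via One Completed Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence of decentralized learning with local updates depends on how strongly the network amplifies those updates into disagreement. For the derivative-free method SPADE-DFL, Wei \emph{et al.} control this amplification with a primal--dual state, a Jury stability test and one Lyapunov equation per graph mode. This paper proves their main stationarity and consensus theorem without these tools. The edge variables have a closed form. Multiplying the resulting recursion by the next iterate and completing one square then bounds the disagreement over the whole admissible range of round gains. A single descent inequality handles local steps, clipping and Gaussian releases together. The proof is self-contained, uses the original hypotheses and recovers every term of the original bound with explicit constants.
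\end{abstract}

\section{Introduction}
Local training lets the clients of a network take several optimization steps between exchanges with their neighbors~\cite{ren}. SPADE-DFL, introduced by Wei, Zhu, Chen, Yu and Chen~\cite{spade}, applies this idea when only noisy loss values are available and each communicated state must be protected by clipping and noise. Its main guarantee~\cite[Theorem~2]{spade} bounds a time average of squared gradients and disagreement. Without privacy protection, it gives the rate $\mathcal O(T^{-1/3})$ after $T$ local steps and $\Theta(T^{2/3})$ exchanges.

The original proof constructs a metric in which the primal and dual disagreement contract at every round. It transfers that contraction to the graph correction and to the local iterates. It then estimates the objective twice, once along the local steps and once across the release. The theorem, however, concerns only an average over time. \emph{Can this average be bounded directly, without establishing any contraction?}

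We show that it can, by three simplifications.
\begin{enumerate}
\item \textbf{Disagreement from one completed square.}
A short induction solves the message recursion. One scalar inequality then bounds the total disagreement by the total size of the updates. It replaces the dual state, the Jury test, the Lyapunov equations and the perturbed contraction estimate. The threshold $8/3$ of~\cite{spade} appears directly in this inequality.

\item \textbf{Local iterates by interpolation.}
Up to the updates of the current round, each local iterate is a convex combination of two consecutive released states. The graph correction therefore never has to be estimated. Since clipping only shortens an update, the clipping error also drops out of the network analysis.

\item \textbf{One descent inequality.}
We regard the release as part of the last local step. The network average is then one sequence of biased stochastic gradient steps, and no separate estimate is needed for the release or for the gradient at the end of a round.
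\end{enumerate}

Section~II credits earlier work, Section~III fixes the setting and Section~IV states the results. Section~V concludes, and the appendices contain the complete proof.

\section{Related Work}

\subsection{Convergence of Local Training ADMM}
The frozen correction and the edge updates of SPADE-DFL come from the local training version of the alternating direction method of multipliers (ADMM) of Ren \emph{et al.}~\cite{ren}. A private gradient-based variant is analyzed in~\cite{rendp} through a linear system with three blocks. The closest analysis after~\cite{spade} is that of VALUE-DFL~\cite{value}. It allows changing objectives and distinct initial models, which we do not treat, but has no clipping or release noise. It also relies on the Jury test and modal Lyapunov equations. Table~\ref{tab:comparison} compares these two analyses with ours.

\begin{table}[!t]
\centering
\caption{Scope and ingredients of the convergence proofs.}
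\label{tab:comparison}
\footnotesize
\begin{tabular}{@{}lccc@{}}
\toprule
& \cite{spade} & \cite{value} & Here\\
\midrule
Covers clipping and release noise & $\checkmark$ & & $\checkmark$\\
Covers all gains below the $8/3$ threshold & $\checkmark$ & $\checkmark$ & $\checkmark$\\
\midrule
Uses a two-component modal state & $\checkmark$ & $\checkmark$ & \\
Uses the Jury test & $\checkmark$ & $\checkmark$ & \\
Uses Lyapunov equations & $\checkmark$ & $\checkmark$ & \\
Estimates the graph correction & $\checkmark$ & $\checkmark$ & \\
Uses a second descent estimate at release & $\checkmark$ & n/a & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Disagreement in Primal--Dual Methods}
With its edge variables eliminated, the method has the network dynamics of EXTRA~\cite{extra}; see~\cite{maros} for a related equivalence involving ADMM. The threshold $8/3$ corresponds to the known eigenvalue threshold $-1/3$ for EXTRA and D$^2$~\cite{zliyan,d2,liyan}. Nonconvex analyses of these methods solve a second-order recurrence~\cite{d2} or diagonalize $2\times2$ blocks~\cite{suda}.

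The closest precedent for our network argument is the energy inequality of Li and Yan~\cite[Lemma~4.3]{liyan}. In a convex setting, they pair the EXTRA update with the next error iterate over this same spectral range. We use that multiplier, but sum over time before estimating and allow arbitrary inputs. In control terms, our inequality expresses strict output passivity, which classically implies a finite gain~\cite{desoer}. Passivity of continuous-time proportional--integral consensus is used for distributed optimization in~\cite{hatanaka}.

\subsection{Descent from Function Values}
The single-point oracle follows~\cite{mhanna}, and the component memory has the form of SAGA~\cite{saga}. We claim no novelty for Lemma~\ref{lem:oracle}. Its proof follows~\cite{spade}, and its improved constant $4Q^2$ appears in~\cite{value}. The descent inequality is the standard one for stochastic gradients~\cite{ghadimi} with a bias term~\cite{biased}, also used in~\cite{value}. We prove both facts, so no result from the works above is assumed.

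\section{Problem Formulation and Methodology}
This section restates the setting of~\cite[Theorem~2]{spade}.

\subsection{Problem Formulation}
Each of $N\ge2$ clients holds losses $f_{i,h}:\R^d\to\R$, $1\le h\le m_i$. The local and global objectives are
\[
f_i=\frac1{m_i}\sum_{h=1}^{m_i}f_{i,h},\qquad
F=\frac1N\sum_{i=1}^Nf_i.
\]

\begin{assumption}\label{ass:objective}
Every $f_{i,h}$ has an $L_f$-Lipschitz gradient, and $F\ge F_\star>-\infty$.
\end{assumption}

\begin{assumption}\label{ass:network}
The clients communicate synchronously on a fixed connected graph with undirected, unweighted edges.
\end{assumption}

Let $\mathcal N_i$ be the set of neighbors of $i$. Let $L_{\mathcal G}$ be the graph Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Dropping the client index stacks the client vectors, and a bar over a vector denotes their average. The Laplacian acts on stacked vectors as $L_{\mathcal G}\otimes I_d$. It commutes with the orthogonal projection $\Pi$ given by $(\Pi x)_i=x_i-\bar x$.

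\subsection{Single-Point Estimation and Memory}
Fix a smoothing radius $\mu>0$. A query of component $(i,h)$ at $x$ uses a random direction $u$, observes $\widetilde f=f_{i,h}(x+\mu u)+\zeta$ and returns $q=u\widetilde f/c_u$.

\begin{assumption}\label{ass:oracle}
There are constants $c_u,R_u,M_2>0$ such that every query, with preceding history $\F$, satisfies
\begin{gather*}
\E[u\mid\F]=0,\quad \E[uu^\top\mid\F]=c_uI_d,\quad \|u\|\le R_u\ \text{a.s.},\\
\E[\zeta\mid\F,u]=0,\qquad \E[\widetilde f^{\,2}\mid\F]\le M_2.
\end{gather*}
\end{assumption}

At the start of each round, client $i$ queries every component at its current model and stores the results as $g_{i,1},\dots,g_{i,m_i}$. At step $t$ of round $k$, it draws a batch $\mathcal B$ of size $1\le b_i\le m_i$. It obtains a query $q_{i,h}$ at its local iterate $\phi_{i,k}^t$ for each $h\in\mathcal B$ and forms
\begin{equation}\label{eq:v}
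v_{i,k}^t=\frac1{b_i}\sum_{h\in\mathcal B}(q_{i,h}-g_{i,h})
+\frac1{m_i}\sum_{h=1}^{m_i}g_{i,h}.
\end{equation}
It then overwrites $g_{i,h}$ with $q_{i,h}$ for $h\in\mathcal B$. Let $\F_{k,t}$ be the full history before this step, including the stored entries. Given $\F_{k,t}$, the batch is uniform and independent of the directions and noises of the step.

Put $c_r=L_fR_u^3/(2c_u)$ and $Q=R_u\sqrt{M_2}/c_u$. The analysis uses only the following two properties of the estimator.

\begin{lemma}[Oracle bounds]\label{lem:oracle}
Under Assumptions~\ref{ass:objective} and~\ref{ass:oracle},
\begin{gather*}
\bigl\|\E[v_{i,k}^t\mid\F_{k,t}]-\mu\nabla f_i(\phi_{i,k}^t)\bigr\|\le c_r\mu^2,\\
\E\|v_{i,k}^t\|^2\le4Q^2.
\end{gather*}
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:oracle}.
\end{IEEEproof}

\subsection{SPADE-DFL}
Fix $\eta,\beta,\rho>0$ and an integer $\tau\ge1$. The effective stepsize is $\alpha=\eta\mu$ and the round gain is $a=\tau\beta\alpha$. All clients start at one deterministic point $x_{i,0}=\bar x_0$, with edge variables $z_{ij,0}=\rho\bar x_0$.

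\subsubsection{Local Training}
In round $k$, client $i$ sets $\phi_{i,k}^0=x_{i,k}$ and computes
\begin{align}
p_{i,k}&=\sum_{j\in\mathcal N_i}(\rho x_{i,k}-z_{ij,k}),\label{eq:p}\\
\phi_{i,k}^{t+1}&=\phi_{i,k}^t-\eta v_{i,k}^t-\alpha\beta p_{i,k},
\quad 0\le t<\tau.\label{eq:local}
\end{align}
Write $s_{i,k}^t=-\eta\sum_{l<t}v_{i,k}^l$ for the update accumulated in $t$ steps.

\subsubsection{Release and Communication}
Let $\hat s_{i,k}$ be the projection of $s_{i,k}^\tau$ onto the ball of radius $R_k^{\mathrm{clip}}$ about the origin. The clipping error is $e_{i,k}=\hat s_{i,k}-s_{i,k}^\tau$. The noises $\nu_{i,k}\sim\mathcal N(0,\sigma_{\mathrm{dp},k}^2I_d)$ are independent of each other and of everything generated before their release. The radii and variances are deterministic and may vary with $k$. With $w_{i,k}=\hat s_{i,k}+\nu_{i,k}$, the round ends with
\begin{align}
x_{i,k+1}&=x_{i,k}-ap_{i,k}+w_{i,k},\label{eq:release}\\
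z_{ij,k+1}&=\tfrac12(z_{ij,k}-z_{ji,k})+\rho x_{j,k+1}.\label{eq:z}
\end{align}
Nonprivate training is the case $R_k^{\mathrm{clip}}=\infty$, $\sigma_{\mathrm{dp},k}=0$.

\section{Theoretical Analysis}
The two network lemmas below are deterministic and hold for any inputs $w_k$. Probability enters only when they are combined with Lemma~\ref{lem:oracle}.

\subsection{Closed Form of the Message Recursion}
The graph correction is an explicit function of the released states.

\begin{lemma}[Graph correction]\label{lem:message}
Let $H=\frac{a\rho}{2}L_{\mathcal G}$. For every $k\ge0$,
\begin{equation}\label{eq:closed}
ap_k=Hx_k+H\sum_{l=0}^kx_l.
\end{equation}
In particular, $\bar p_k=0$.
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:network}.
\end{IEEEproof}

\subsection{Network Gain and Disagreement}
The condition imposed on the round gain in~\cite{spade} is
\begin{equation}\label{eq:stability}
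0<a\rho\lambda_N<\tfrac83.
\end{equation}
It is equivalent to positivity of
\begin{equation}\label{eq:gamma}
\gamma=\tfrac14\min\{a\rho\lambda_2,\ 8-3a\rho\lambda_N\}.
\end{equation}
Note that $\gamma\le\frac12$, because $\lambda_2\le\lambda_N$ and $\min\{s,8-3s\}\le2$ for all $s$. This is the only network constant we need.

\begin{lemma}[Input bound]\label{lem:gain}
Under Assumption~\ref{ass:network} and \eqref{eq:stability}, for every $K\ge1$,
\[
\gamma^2\sum_{k=0}^{K}\|\Pi x_k\|^2\le\sum_{k=0}^{K-1}\|w_k\|^2.
\]
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:network}.
\end{IEEEproof}

\subsection{Finite-Horizon Stationarity and Consensus}
The criterion and the average release energies of~\cite{spade} are
\begin{align*}
\mathcal S_K&=\frac1{K\tau}\sum_{k=0}^{K-1}\sum_{t=0}^{\tau-1}
\E\|\nabla F(\bar\phi_k^t)\|^2\\
&\quad+\frac1{NK}\sum_{k=0}^{K-1}\E\|\Pi x_k\|^2,\\
\Ecl&=\frac1{NK}\sum_{k=0}^{K-1}\E\|e_k\|^2,\qquad
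\Edp=\frac dK\sum_{k=0}^{K-1}\sigma_{\mathrm{dp},k}^2.
\end{align*}
The three lemmas and one descent inequality give the main result.

\begin{theorem}[Stationarity and consensus]\label{thm:main}
Under Assumptions~\ref{ass:objective}--\ref{ass:oracle} and \eqref{eq:stability}, for every $K\ge1$,
\begin{align}
\mathcal S_K\le{}&\frac{2[F(\bar x_0)-F_\star]}{K\tau\alpha}
+12L_fQ^2\frac\eta\mu+3c_r^2\mu^2\notag\\
&+\frac{1+12L_f^2}{\gamma^2}\bigl(4\eta^2\tau^2Q^2+\Edp\bigr)\notag\\
&+\frac{3(1+L_f\alpha)}{\tau\alpha^2}\Ecl
+\frac{3L_f}{N\tau\alpha}\Edp.\label{eq:explicit}
\end{align}
Consequently,
\begin{align}
&\mathcal S_K=\mathcal O\biggl(\frac1{K\tau\alpha}+\frac\eta\mu+\mu^2+\eta^2\tau^2\notag\\
&\quad+\Bigl(1+\frac1{\tau\alpha^2}\Bigr)\Ecl
+\Bigl(1+\frac1{N\tau\alpha}\Bigr)\Edp\biggr),\label{eq:rate}
\end{align}
with a constant determined by $F(\bar x_0)-F_\star$, $L_f$, $c_r$, $Q$ and $\gamma$.
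\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:descent}.
\end{IEEEproof}

Since $\gamma$ depends only on $a$, $\rho$ and the graph, \eqref{eq:rate} is exactly~\cite[Theorem~2]{spade}. At a fixed round gain, its constant is uniform in $K$, $\tau$, $\eta$, $\mu$ and the release energies.

\begin{remark}
The Lyapunov argument of~\cite{spade} also gives a contraction estimate at each round. Lemma~\ref{lem:gain} does not state one, and Theorem~\ref{thm:main} does not need one. The privacy guarantee~\cite[Theorem~1]{spade} is a separate result that is neither used nor reproved here.
\end{remark}

\subsection{Communication Complexity}
The communication saving of~\cite[Corollary~1]{spade} follows by substitution.

\begin{corollary}[Nonprivate rate]\label{cor:rate}
Consider nonprivate runs with $T=K\tau$, $\eta=\eta_0T^{-1/2}$, $\mu=\mu_0T^{-1/6}$ and $\beta=a/(\tau\eta\mu)$. Fix $\eta_0,\mu_0>0$ and a gain $a$ satisfying \eqref{eq:stability}, and let Assumptions~\ref{ass:objective}--\ref{ass:oracle} hold with the same constants in all runs. Then
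\[
\mathcal S_K=\mathcal O(T^{-1/3}+\tau^2/T).
\]
Hence $\tau=\Theta(T^{1/3})$ attains the order $T^{-1/3}$ in $K=\Theta(T^{2/3})$ rounds.
\end{corollary}
\begin{IEEEproof}
The first three terms of \eqref{eq:rate} have order $T^{-1/3}$, the fourth equals $\eta_0^2\tau^2/T$, and the others vanish.
\end{IEEEproof}

\section{Conclusion}
The convergence theorem for SPADE-DFL requires only a bound on disagreement summed over time. One completed square supplies this bound for every admissible round gain. Interpolation extends it to the local iterates, and one descent inequality finishes the proof, including the clipping and privacy noise terms.

\appendices

\section{Oracle and Memory Bounds}\label{app:oracle}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:oracle}]
By smoothness, a query at $x$ observes
\[
\widetilde f=f_{i,h}(x)+\mu\langle\nabla f_{i,h}(x),u\rangle+R+\zeta,
\]
where $|R|\le L_f\mu^2R_u^2/2$. Multiply by $u/c_u$. By Assumption~\ref{ass:oracle}, the first and last terms then have conditional mean zero, and
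\begin{equation}\label{eq:query}
\begin{gathered}
\|\E[q\mid\F]-\mu\nabla f_{i,h}(x)\|\le c_r\mu^2,\\
\E[\|q\|^2\mid\F]\le Q^2.
\end{gathered}
\end{equation}
Every stored entry satisfies $\E\|g_{i,h}\|^2\le Q^2$. This holds at the start of a round by \eqref{eq:query}. It persists because each step keeps the entry or replaces it by a query, and this choice is independent of both values.

Write \eqref{eq:v} as
\[
v_{i,k}^t=A-\bigl(B-\E[B\mid\F_{k,t}]\bigr),
\]
where $A$ and $B$ are the batch averages of $q_{i,h}$ and $g_{i,h}$. The bracket has conditional mean zero, so averaging \eqref{eq:query} over $h$ gives the first claim. Jensen's inequality and uniform sampling give $\E\|A\|^2\le Q^2$ and $\E\|B\|^2\le Q^2$. Conditional centering does not increase a second moment, so $\E\|v_{i,k}^t\|^2\le(Q+Q)^2$.
\end{IEEEproof}

\section{Message Recursion and Disagreement Bound}\label{app:network}

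\begin{IEEEproof}[Proof of Lemma~\ref{lem:message}]
We claim that
\[
z_{ij,k}=\rho x_{j,k}+\frac\rho2\sum_{l<k}(x_{j,l}-x_{i,l}).
\]
For $k=0$ this is the initialization. If it holds at $k$, then $z_{ij,k}-z_{ji,k}=\rho\sum_{l\le k}(x_{j,l}-x_{i,l})$, and \eqref{eq:z} gives it at $k+1$. Inserting it in \eqref{eq:p} yields $p_k=\rho L_{\mathcal G}x_k+\frac\rho2L_{\mathcal G}\sum_{l<k}x_l$, which is \eqref{eq:closed}. Vectors in the range of $L_{\mathcal G}$ have average zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gain}]
Choose an orthonormal basis of the range of $\Pi$ consisting of eigenvectors of $H$. Fix one basis vector, with eigenvalue $\kappa=a\rho\lambda/2$ and $\lambda_2\le\lambda\le\lambda_N$. Let $y_k$ and $\omega_k$ be the coordinates of $x_k$ and $w_k$ along it. Then $y_0=0$, and \eqref{eq:release} and \eqref{eq:closed} give
\[
\omega_k=y_{k+1}-(1-\kappa)y_k+\kappa\sum_{l\le k}y_l.
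\]
Put $Y=\sum_{k=0}^Ky_k^2$. Multiply by $y_{k+1}$ and sum over $0\le k<K$. The last term produces each product of two distinct $y$'s once, so it completes a square:
\begin{align*}
\sum_{k<K}\omega_ky_{k+1}
={}&Y-(1-\kappa)\sum_{k<K}y_ky_{k+1}\\
&+\frac\kappa2\biggl[\Bigl(\sum_{k\le K}y_k\Bigr)^2-Y\biggr].
\end{align*}
Discard the square and use $|\sum_{k<K}y_ky_{k+1}|\le Y$ to get
\begin{align*}
\sum_{k<K}\omega_ky_{k+1}
&\ge\Bigl(1-|1-\kappa|-\frac\kappa2\Bigr)Y\\
&=\min\Bigl\{\frac\kappa2,\ 2-\frac{3\kappa}2\Bigr\}Y\ \ge\ \gamma Y.
\end{align*}
Cauchy--Schwarz now gives $\gamma^2Y\le\sum_{k<K}\omega_k^2$. Sum over the basis and use $\|\Pi w_k\|\le\|w_k\|$.
\end{IEEEproof}

\section{Descent and Convergence Bound}\label{app:descent}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
All iterates are square integrable by Lemma~\ref{lem:oracle} and \eqref{eq:p}--\eqref{eq:z}. Since $F$ is $L_f$-smooth, all expectations below are finite.

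\emph{Disagreement.}
For a sequence $X=(X_k)$ of random stacked vectors, use the norm
\[
\|X\|_K^2=\frac1{NK}\sum_{k=0}^{K-1}\E\|X_k\|^2,
\]
and put $\Omega=(4\eta^2\tau^2Q^2+\Edp)^{1/2}$. Lemma~\ref{lem:oracle} gives $\|s^t\|_K\le2\eta\tau Q\le\Omega$ for $t\le\tau$. Clipping does not increase length, and the release noise is centered and independent of $\hat s_k$. Hence $\|w\|_K^2\le\|s^\tau\|_K^2+\Edp\le\Omega^2$. By Lemma~\ref{lem:gain}, both $(\Pi x_k)$ and $(\Pi x_{k+1})$ have norm at most $\Omega/\gamma$. In particular, the second term of $\mathcal S_K$ is at most $\Omega^2/\gamma^2$.

With $\theta=t/\tau\in[0,1]$, equations \eqref{eq:local} and \eqref{eq:release} give
\begin{align*}
\phi_k^t&=x_k-\theta ap_k+s_k^t\\
&=(1-\theta)x_k+\theta x_{k+1}-\theta w_k+s_k^t.
\end{align*}
By the triangle inequality and $\gamma\le\frac12$,
\begin{equation}\label{eq:drift}
\|\Pi\phi^t\|_K\le\Omega/\gamma+2\Omega\le2\Omega/\gamma.
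\end{equation}

\emph{Descent.}
Let $T=K\tau$. For $n=k\tau+t<T$ with $0\le t<\tau$, put $\psi_n=\bar\phi_k^t$ and $G_n=\nabla F(\psi_n)$, and put $\psi_T=\bar x_K$. Since $\bar p_k=0$ and $x_{k+1}=\phi_k^\tau+e_k+\nu_k$,
\begin{equation}\label{eq:step}
\Delta_n:=\psi_{n+1}-\psi_n
=-\eta\bar v_k^t+\mathbf 1_{t=\tau-1}(\bar e_k+\bar\nu_k).
\end{equation}
Define the bias $r_n$ by $\E[\Delta_n\mid\F_{k,t}]=\alpha(r_n-G_n)$. Smoothness and $2\langle G,r-G\rangle\le\|r\|^2-\|G\|^2$ yield
\begin{align*}
\E F(\psi_{n+1})\le{}&\E F(\psi_n)-\frac\alpha2\E\|G_n\|^2\\
&+\frac\alpha2\E\|r_n\|^2+\frac{L_f}2\E\|\Delta_n\|^2.
\end{align*}
Summing over $n$ and using $F\ge F_\star$ gives
\begin{align}
\frac1T\sum_{n<T}\E\|G_n\|^2\le{}&\frac{2[F(\bar x_0)-F_\star]}{T\alpha}
+\frac1T\sum_{n<T}\E\|r_n\|^2\notag\\
&+\frac{L_f}{\alpha T}\sum_{n<T}\E\|\Delta_n\|^2.\label{eq:descent}
\end{align}

It remains to bound the two sums on the right. By smoothness, $G_n$ is within $L_f\|\Pi\phi_k^t\|/\sqrt N$ of $\frac1N\sum_i\nabla f_i(\phi_{i,k}^t)$. The release noise has conditional mean zero, so \eqref{eq:step} and Lemma~\ref{lem:oracle} give
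\[
\|r_n\|\le\frac{L_f\|\Pi\phi_k^t\|}{\sqrt N}+c_r\mu
+\frac{\mathbf 1_{t=\tau-1}}{\alpha}\bigl\|\E[\bar e_k\mid\F_{k,t}]\bigr\|.
\]
This bound and \eqref{eq:step} each have three terms, so squaring costs a factor of three. Also $\|\bar e_k\|^2\le\|e_k\|^2/N$ and $\E\|\bar\nu_k\|^2=d\sigma_{\mathrm{dp},k}^2/N$, and these terms occur once in every $\tau$ steps. With \eqref{eq:drift} and conditional Jensen, we obtain
\begin{align*}
\frac1T\sum_{n<T}\E\|r_n\|^2
&\le3\biggl(\frac{4L_f^2\Omega^2}{\gamma^2}+c_r^2\mu^2+\frac{\Ecl}{\tau\alpha^2}\biggr),\\
\frac1T\sum_{n<T}\E\|\Delta_n\|^2
&\le3\biggl(4\eta^2Q^2+\frac{\Ecl}{\tau}+\frac{\Edp}{N\tau}\biggr).
\end{align*}
Insert these in \eqref{eq:descent}, use $\eta^2/\alpha=\eta/\mu$ and add the consensus bound $\Omega^2/\gamma^2$. The result is \eqref{eq:explicit}. Finally, \eqref{eq:rate} follows from $1/(\tau\alpha)\le1+1/(\tau\alpha^2)$.
\end{IEEEproof}

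\begin{thebibliography}{16}

\bibitem{ren}
X.~Ren, N.~Bastianello, K.~H. Johansson, and T.~Parisini, ``Communication-efficient stochastic distributed learning,'' \emph{IEEE Transactions on Automatic Control}, vol.~71, no.~9, pp. 5741--5756, 2026.

\bibitem{spade}
M.~Wei, M.~Zhu, J.~Chen, W.~Yu, and D.~Chen, ``SPADE-DFL: Communication-efficient decentralized federated learning via derivative-free linearized ADMM,'' arXiv:2609.29446.

\bibitem{rendp}
X.~Ren, Y.~Ma, N.~Bastianello, K.~H. Johansson, T.~Parisini, and A.~A. Malikopoulos, ``Communication-efficient distributed learning with differential privacy,'' arXiv:2604.02558.

\bibitem{value}
M.~Zhu, M.~Wei, Y.~Huang, Z.~Hu, Z.~Ge, W.~Yu, D.~Chen, and J.~Liu, ``VALUE-DFL: Communication-limited decentralized learning for concrete crack detection in computational social systems,'' arXiv:2612.44918.

\bibitem{extra}
W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM Journal on Optimization}, vol.~25, no.~2, pp. 944--966, 2015.

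\bibitem{maros}
M.~Maros and J.~Jald\'en, ``On the Q-linear convergence of distributed generalized ADMM under non-strongly convex function components,'' arXiv:1805.01660.

\bibitem{zliyan}
Z.~Li and M.~Yan, ``A primal-dual algorithm with optimal stepsizes and its application in decentralized consensus optimization,'' arXiv:1711.06785.

\bibitem{d2}
H.~Tang, X.~Lian, M.~Yan, C.~Zhang, and J.~Liu, ``D$^2$: Decentralized training over decentralized data,'' arXiv:1803.07068.

\bibitem{liyan}
Y.~Li and M.~Yan, ``On the linear convergence of two decentralized algorithms,'' arXiv:1906.07225.

\bibitem{suda}
S.~A. Alghunaim and K.~Yuan, ``A unified and refined convergence analysis for non-convex decentralized learning,'' arXiv:2110.09993.

\bibitem{desoer}
C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems: Input-Output Properties}. Academic Press, 1975.

\bibitem{hatanaka}
T.~Hatanaka, N.~Chopra, T.~Ishizaki, and N.~Li, ``Passivity-based distributed optimization with communication delays using PI consensus algorithm,'' arXiv:1609.04666.

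\bibitem{mhanna}
E.~Mhanna and M.~Assaad, ``Single point-based distributed zeroth-order optimization with a non-convex stochastic objective function,'' in \emph{Proceedings of the 40th International Conference on Machine Learning}, 2023, pp. 24\,701--24\,719.

\bibitem{saga}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' in \emph{Advances in Neural Information Processing Systems}, 2014, pp. 1646--1654.

\bibitem{ghadimi}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM Journal on Optimization}, vol.~23, no.~4, pp. 2341--2368, 2013.

\bibitem{biased}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051.

\end{thebibliography}

\end{document}
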